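# How Much Can Averaging Accelerate Nonlinear Two-Time-Scale Stochastic Approximation? Sharp Constants in the $\mathcal O(1/k)$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doan showed that averaging the operator samples gives nonlinear two-time-scale stochastic approximation a mean-squared error of order $\mu_F^{-2}\mu^{-6}/k$. Here $\mu_F$ is the strong monotonicity constant of the fast operator, and $\mu$ is the one-point strong monotonicity constant of the reduced slow operator. We determine how far averaging can improve this bound, asymptotically in $k$ and in the worst case over all dimensions. We allow any rule for the fast iterate, and any linear recursion for the slow iterate whose scalar coefficients are fixed multiples of a common $1/k$ step size. For small $\mu$, the best tuning of Doan's method has constant of order $\mu_F^{-2}\mu^{-4}$, and further layers of operator averaging do not help. The optimal order in the whole class is $\mu_F^{-2}\mu^{-7/2}$, attained by adding one extrapolation step. If the reduced operator is strongly monotone between every pair of points, the optimal order is $\mu_F^{-2}\mu^{-3}\log(1/\mu)$. A nested-loop method outside the class beats all three orders.

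## 1 Introduction

We consider the problem of solving

$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0 \tag{1}$$

for unknown Lipschitz operators $F,G:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$. At time $k$ a method selects $(x_k,y_k)$ and observes
$$F_k=F(x_k,y_k)+\xi_k,\qquad G_k=G(x_k,y_k)+\psi_k .$$
Let $H(y)$ be the root of $F(\cdot,y)$, and call $\Phi(y)=G(H(y),y)$ the reduced operator. In two-time-scale stochastic approximation (SA), the fast iterate $x_k$ tracks $H(y_k)$ while the slow iterate $y_k$ seeks the root of $\Phi$.

Doan [1] proposed to average the samples before using them. With $\tau_k=1/(k+h+1)$, the method is

$$\begin{aligned}
f_{k+1}&=f_k+\lambda\tau_k(F_k-f_k),& x_{k+1}&=x_k-\alpha\tau_kf_k,\\
g_{k+1}&=g_k+\gamma\tau_k(G_k-g_k),& y_{k+1}&=y_k-\beta\tau_kg_k .
\end{aligned}\tag{2}$$

Suppose that $F(\cdot,y)$ is $\mu_F$-strongly monotone and $\Phi$ is one-point $\mu$-strongly monotone. Then the mean-squared error of (2) is $\mathcal O(1/k)$ in every dimension, with no differentiability assumption. The exponent of $k$ is optimal, so any benefit of averaging must lie in the constant. For fixed Lipschitz constants and noise variances, the constant in [1] has order $\mu_F^{-2}\mu^{-6}$. Remark 1 of [1] asks what happens when averages of the operators are combined with averages of the iterates. We find the best constant in a class containing such combinations of any depth.

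**Main Contributions.** *We study methods whose slow iterate follows a finite linear recursion with scalar coefficients proportional to $\tau_k$. The fast iterate may follow any nonlinear, adaptive or randomized rule. For small $\mu$, the table gives the best dimension-free asymptotic constant in the $1/k$ rate, up to absolute factors.*

| Slow update | $\Phi$ one-point strongly monotone | $\Phi$ strongly monotone |
|---|---|---|
| That of (2), or the best cascade of operator averages | $\mu_F^{-2}\mu^{-4}$ | $\mu_F^{-2}\mu^{-4}$ |
| The best recursion in the class | $\mu_F^{-2}\mu^{-7/2}$ | $\mu_F^{-2}\mu^{-3}\log(1/\mu)$ |

*Every entry is both a lower and an upper bound. If $y_k$ itself converges at rate $1/k$, no post-processing of the samples improves these orders.*

These limits come from the single-loop form of the slow update and do not apply to all algorithms. Nested loops achieve order $\mu_F^{-2}\mu^{-3}$ (Proposition 1). Under the assumptions of [1], the entire class is therefore worse than nested loops by a power of $1/\mu$.

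### 1.1 Prior Works

**Convergence rates.** A rate $\mathcal O(k^{-2/3})$ was proved in [2], and $\mathcal O(1/k)$ for smooth $H$ in [3]. Operator averaging removed the smoothness condition [1, 4]. Chandak [5] and Huang et al. [6] then obtained $\mathcal O(1/k)$ without averaging, which raises the question of what averaging contributes. Our upper bounds use Chandak's device of subtracting an averaged noise sequence from the slow iterate.

**Lower bounds.** The closest results are those of Han, Li and Zhang [7], Sarkar and Aggarwal [8], and Lamouri, Baudry and Gast [9]. They show that nonlinearity turns fast fluctuations into slow bias. Their lower bounds concern the plain recursion and its dependence on the step sizes. We know of no earlier sharp bound on the dependence on $\mu$ for a class of averaging methods.

**Algorithms as linear filters.** This viewpoint is standard for a single noise-free operator [10–13]. Those lower bounds restrict how quickly a filter can converge. We show that a filter which converges quickly can also be made to oscillate quickly, and we turn the oscillation into a statistical obstacle for the fast iterate.

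Hiding information in high dimension follows Nemirovski and Yudin [14]. Our methods adapt extrapolation [15, 16] and recursive anchoring [17, 18]. The proof of Lemma 4 uses a multiplier of Zames–Falb type [19].

## 2 Two-Time-Scale Averaging Methods

An **averaging method** is specified by $n\ge1$, $h\ge0$, $\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf b,\mathbf c\in\mathbb R^n$. These may depend on $\mu_F$ and $\mu$, but not on the dimension or the horizon. The method stores a column $u_k$ of $n$ vectors in $\mathbb R^d$ and sets

$$u_0=0,\qquad u_{k+1}=u_k+\tau_k(\mathbf Au_k-\mathbf b\,G_k),\qquad y_k=\mathbf c^{T}u_k. \tag{3}$$

The fast iterate $x_k$ is any measurable function of the earlier samples and of internal randomness. We use three examples, each with all variables started at zero.

A **cascade** of depth $r\ge0$ has constants $\beta,\gamma_1,\dots,\gamma_r>0$ and

$$g^0_k=G_k,\qquad g^i_{k+1}=g^i_k+\gamma_i\tau_k(g^{i-1}_k-g^i_k),\qquad y_{k+1}=y_k-\beta\tau_kg^r_k. \tag{4}$$

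Depth zero is plain SA, and depth one is the slow update of (2).

The **extrapolated method** updates $f_k,x_k,g_k$ as in (2) and sets

$$z_{k+1}=z_k-\beta\tau_kg_k,\qquad y_k=z_k-\eta g_k. \tag{5}$$

For $\eta=0$ it is exactly (2).

The **anchored method** uses $x_{k+1}=x_k-\alpha\tau_kF_k$ and feeds back $J$ averages of the slow iterate:

$$y_{k+1}=y_k-\beta\tau_k\Big(G_k+\sum_{j=1}^J\rho_j(y_k-\bar y^j_k)\Big),\qquad \bar y^j_{k+1}=\bar y^j_k+2^j\tau_k(y_k-\bar y^j_k). \tag{6}$$

### 2.1 Notation and Main Assumptions

We use the assumptions of [1], with Lipschitz constants and variance bounds normalized to one. Let $0<\mu\le\mu_F\le1$. The constant $\mu$ is called $\mu_G$ in [1].

**Assumption 1.** There is a $1$-Lipschitz map $H$ with $F(H(y),y)=0$. Both $F$ and $G$ are $1$-Lipschitz in each argument. In particular, $\Phi$ is $2$-Lipschitz.

**Assumption 2.** For all $x,x',y$,
$$\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu_F|x-x'|^2,\qquad \langle y-y^\star,\Phi(y)\rangle\ge\mu|y-y^\star|^2 .$$

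**Assumption 3.** The variables $\xi_k,\psi_k$, $k\ge0$, are independent and centered, with $\mathbb E|\xi_k|^2\le1$ and $\mathbb E|\psi_k|^2\le1$.

Let $\mathcal P$ be the class of such problems, in all dimensions, with $|x^\star|,|y^\star|\le1$. Let $\mathcal P_{\rm sm}$ be the subclass with $\langle y-y',\Phi(y)-\Phi(y')\rangle\ge\mu|y-y'|^2$ for all $y,y'$. Let $\mathcal P_{\rm aff}\subset\mathcal P_{\rm sm}$ be the subclass in which $\Phi$ is affine. The **constant** of a method on a class $\mathcal P'$ is

$$\mathcal C(\mathcal P')=\limsup_{K\to\infty}\;K\sup_{\mathcal P'}\mathbb E|y_K-y^\star|^2 .$$

The letters $c,C$ denote positive absolute constants. The constant $C'$, the terms $\mathcal O(\cdot)$ and $o(\cdot)$, and the meaning of "large $k$" may depend on $\mu_F,\mu$ and the method, but not on the problem. "Small $\mu$" means that $\mu$ is below an absolute constant.

For a sequence $w$, put $(Dw)_k=(w_{k+1}-w_k)/\tau_k$. The products $P_k(s)=\prod_{j<k}(1+\tau_js)$ satisfy $DP(s)=sP(s)$. For $s\notin(-\infty,-1]$, the ratio $P_k(s)/k^s$ tends to $\Gamma(h+1)/\Gamma(h+1+s)\ne0$.

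We also use Chung's lemma. If $v_k\ge0$, $b>1$ and
$$v_{k+1}\le\big(1-b\tau_k+\mathcal O(\tau_k^2)\big)v_k+(M+o(1))\tau_k^2,$$
then $\limsup kv_k\le M/(b-1)$.

## 3 Main Results

The following heuristic explains the table. Suppose that $y_k$ has error $\varepsilon$ and travels a distance $v\varepsilon$ between times $K/2$ and $K$. To reduce this error, the fast iterate must know $H(y_k)$ to accuracy $\mu\varepsilon$. A Lipschitz map can take $v/\mu$ unrelated values of this size along the path, and each costs $(\mu_F\mu\varepsilon)^{-2}$ samples to learn. This suggests $K\varepsilon^2\gtrsim v\mu_F^{-2}\mu^{-3}$. The three orders in the table correspond to $v=1/\mu$, $v=1/\sqrt\mu$ and $v=\log(1/\mu)$.

### 3.1 Preliminaries

The four lemmas below are proved in the appendix. In Lemmas 1–3, $\mu$ is small and we fix an averaging method with $\mathcal C(\mathcal P_{\rm aff})<\infty$.

The map from inputs $G_k$ to outputs $y_k$ in (3) depends only on $h$ and the transfer function $\mathbf c^T(sI-\mathbf A)^{-1}\mathbf b$. This function is not zero, since otherwise $y_k\equiv0$. Passing to a minimal realization, we may assume that
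$$q(s)=\det(sI-\mathbf A),\qquad p(s)=\mathbf c^T\operatorname{adj}(sI-\mathbf A)\mathbf b$$
are coprime. Put $Z=q/p$. We identify $\mathbb R^2$ with $\mathbb C$ and let $\mathcal A=\{a\in\mathbb C:\operatorname{Re}a\ge\mu,\ |a|\le1\}$.

**Lemma 1.** *We have $Z(0)=0$, and $-Z(s)\notin\mathcal A$ whenever $\operatorname{Re}s>-1/2$. Moreover, there is $a_0$ with $\operatorname{Re}a_0\ge2\mu$ and $|a_0|\le3\mu$ such that the following holds. If $\zeta_k$ is the output of (3) under the inputs $a_0(\zeta_k-1)$, then $|\zeta_k-1|$ eventually decreases strictly to zero.*

The next lemma finds a slow mode $s_1$ and an oscillating mode $s_2$ that an operator with Lipschitz constant $1/8$ can sustain.

**Lemma 2.** *There is $s_1$ with $1/8\le\operatorname{Re}s_1\le1/4$, $|Z(s_1)|\le1/8$ and $\operatorname{Re}Z(s_1)\le5\mu$. Each of the following holds for some $s_2=1/16+i\omega$ with $\omega\ge1$ and $|Z(s_2)|\le1/8$:*

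*(a) $\omega\ge c/\mu$;*

*(b) $\log(1/\mu)\le\omega\le\mu^{-1/2}$ and $\operatorname{Re}Z(s_2)\le C\mu\omega/\log(1/\mu)$;*

*(c) $\omega\ge c/\mu$ and $\operatorname{Re}Z(s_2)\le C\mu$, provided that the method is a cascade.*

These modes can be reached exactly from the zero state. Together they produce a path that spends little time in any small region.

**Lemma 3.** *Take $s_1,s_2$ from Lemma 2 and put $a_j=-Z(s_j)$.*

*(i) For $j=1,2$ there is a bounded Lipschitz map $S_j:\mathbb C\to\mathbb C$ such that the output $W_{j,k}$ of (3), under the inputs $a_jW_{j,k}+S_j(\zeta_k)$, equals $P_k(s_j)$ for all large $k$.*

*(ii) Let $\theta_1=1/8$, $\theta_2\in[\mu^{3/4},1/4]$, $\kappa_j=\theta_j/|P_K(s_j)|$ and $w_{j,k}=\kappa_jW_{j,k}$. For large $K$ we have $|w_{j,k}|\le\theta_j$ for all $k\le K$. Every cube of side $2^{14}\mu$ in $\mathbb C^2$ contains $(w_{1,k},w_{2,k})$ for at most*
$$N=CK\mu\,(\mu+1/\omega)/\theta_2$$
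*indices $k<K$.*

The last lemma bounds the speed of the anchored method in continuous time. Its parameters are

$$\beta=4/\mu,\qquad J=\lceil\log_2\beta\rceil,\qquad \rho_j=\mu2^j/(8J), \tag{7}$$

so that $\sum_j\rho_j\le1$. Write $\|f\|_T^2=\int_{-\infty}^Te^{2t}|f(t)|^2dt$.

**Lemma 4.** *Let $\Phi$ be $\mu$-strongly monotone and $2$-Lipschitz, with $\Phi(0)=0$. Let $Y,Y^1,\dots,Y^J$ be locally Lipschitz, vanish on a left half-line, and satisfy almost everywhere*

$$Y'=-\beta\Big(\Phi(Y)+\sum_j\rho_j(Y-Y^j)+\tilde e\Big),\qquad (Y^j)'=2^j(Y-Y^j). \tag{8}$$

*Then, for every $T$,*
$$e^T|Y(T)|\le \frac C\mu\|\tilde e\|_T,\qquad \|Y'\|_T\le \frac{CJ}\mu\|\tilde e\|_T .$$

### 3.2 Lower Bounds

**Theorem 1.** *For small $\mu$, every averaging method satisfies*

$$\text{(a)}\quad\mathcal C(\mathcal P)\ge\frac{c}{\mu_F^2\mu^{7/2}},\qquad\qquad \text{(b)}\quad\mathcal C(\mathcal P_{\rm aff})\ge\frac{c\log(1/\mu)}{\mu_F^2\mu^3}.$$

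*Every cascade, with any fast rule, satisfies*

$$\text{(c)}\quad\mathcal C(\mathcal P_{\rm aff})\ge\frac{c}{\mu_F^2\mu^4}.$$

*If $\mathcal C(\mathcal P_{\rm aff})<\infty$, the same bounds hold with $y_K$ replaced by any estimator computed from the first $K$ pairs of samples. The hard problems depend on $K$. They have dimension at most $C\log K$, i.i.d. Gaussian $\xi_k$, and $\psi_k=0$.*

*Proof.* We may assume $\mathcal C(\mathcal P_{\rm aff})<\infty$, since otherwise (a)–(c) are trivial. We construct two problems with different roots on which, with probability at least $1/2$, the method receives identical samples.

*Step 1: parameters.* Take $s_1,s_2$ from the corresponding part of Lemma 2. Put
$$a_j=-Z(s_j),\qquad \delta_j=(2\mu-\operatorname{Re}a_j)_+\le1/6 .$$
Then $\delta_1\le7\mu$, so $\delta_1\theta_1\le\mu$. In cases (a), (b), (c), choose respectively
$$\theta_2=\sqrt\mu,\qquad \theta_2=c\log(1/\mu)/\omega,\qquad\theta_2=c .$$
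For suitable $c$ and small $\mu$, we have $\theta_2\in[\mu^{3/4},1/4]$ and

$$\delta_2\theta_2^2\le\mu\ \text{ in case (a)},\qquad \delta_2\theta_2\le\mu\ \text{ in cases (b) and (c)}. \tag{9}$$

Let $K$ be large and take $N$ from Lemma 3. Define $R,\varepsilon>0$ and $d$ by

$$R^2\mu_F^2N=1,\qquad R=2^{10}\mu\varepsilon,\qquad d=\lceil16\log(34K)\rceil. \tag{10}$$

*Step 2: a reference path.* Write $y=(y^0,\zeta,w_1,w_2,y')\in\mathbb R\times\mathbb C^3\times\mathbb R^{d-7}$ and define

$$\Psi(y)=\Big(2\mu y^0,\ a_0(\zeta-\varepsilon),\ \big(a_jw_j+\varepsilon\kappa_jS_j(\zeta/\varepsilon)\big)_{j=1,2},\ 2\mu y'\Big).$$

Since $\kappa_j\to0$ as $K\to\infty$, this map is $1/6$-Lipschitz for large $K$. Under the inputs $G_k=\Psi(y_k)$, recursion (3) follows the deterministic path
$$y_k^\circ=\varepsilon\,(0,\zeta_k,w_{1,k},w_{2,k},0).$$

*Step 3: two reduced operators.* Let $y^\star_\pm=(\pm\varepsilon,0,0,0,0)$ and
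$$My=\big(2\mu y^0,\ a_0\zeta,\ (a_1+\delta_1)w_1,\ (a_2+\delta_2)w_2,\ 2\mu y'\big).$$
The linear map $M$ is $2\mu$-strongly monotone and has norm at most $1/6$. In cases (b) and (c), put $\Phi_\pm(y)=M(y-y_\pm^\star)$.

For case (a), define the radial cutoff
$$\chi_r(w)=\min\{|w|,(2r-|w|)_+\}\,\frac w{|w|},\qquad \chi_r(0)=0.$$
It is $1$-Lipschitz in $w$ and $2$-Lipschitz in $r$. It equals $w$ when $|w|\le r$, and $\langle w,\chi_r(w)\rangle\le r^2$ for all $w$. Put

$$\Phi_\pm(y)=M(y-y^\star_\pm)-\big(0,0,0,\ \delta_2\,\chi_{\theta_2|y^0\mp\varepsilon|}(w_2),\ 0\big).$$

By (9),
$$\langle y-y^\star_\pm,\Phi_\pm(y)\rangle\ge2\mu|y-y_\pm^\star|^2-\delta_2\theta_2^2|y^0\mp\varepsilon|^2\ge\mu|y-y^\star_\pm|^2 .$$

In every case, $\Phi_\pm$ has Lipschitz constant at most $\frac16+\frac16\cdot\frac32=\frac5{12}$. Moreover,

$$|\Psi(y^\circ_k)-\Phi_\pm(y_k^\circ)|\le8\mu\varepsilon\qquad(k<K). \tag{11}$$

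Indeed, the terms involving $S_j$ contribute at most $\mu\varepsilon$ for large $K$. The remaining differences in the first three blocks are at most $2\mu\varepsilon$, $3\mu\varepsilon$ and $\delta_1\theta_1\varepsilon\le\mu\varepsilon$. In the fourth block the remaining difference is zero in case (a), and at most $\delta_2\theta_2\varepsilon\le\mu\varepsilon$ otherwise.

*Step 4: the two problems.* Given a $1$-Lipschitz map $H$, let $F(x,y)=\mu_F(x-H(y))$. Let $G_\pm(x,y)$ be the projection of $\Psi(y)$ onto the closed ball with center $\Phi_\pm(y)$ and radius $|x-H(y)|/4$.

This projection is $1$-Lipschitz in the projected point, in the center, and in the radius. Hence $G_\pm$ has Lipschitz constant at most $\frac14$ in $x$ and at most $\frac16+\frac5{12}+\frac14<1$ in $y$. Also $G_\pm(H(y),y)=\Phi_\pm(y)$. Thus Assumptions 1 and 2 hold. By (11),

$$|x-H(y_k^\circ)|\ge32\mu\varepsilon\quad\Longrightarrow\quad G_\pm(x,y_k^\circ)=\Psi(y^\circ_k). \tag{12}$$

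We take $\xi_k\sim\mathcal N(0,I/d)$ and $\psi_k=0$.

*Step 5: a random map $H$.* Place a grid of mesh $8R$ in the four real coordinates $(w_1,w_2)$, and let $\varphi_m$ be its multilinear hat functions. At any point they sum to one, and at most $16$ are nonzero. Keep the at most $16K$ functions that are nonzero at some $y_k^\circ$ with $k<K$. Set
$$H(y)=\sum_m\varphi_m(y)v_m,\qquad v_m\sim\mathcal N(0,R^2I/d)\ \text{ independent}.$$

If all $|v_m|\le2R$, each of the four partial derivatives of $H$ has norm at most $1/2$. Then $H$ is $1$-Lipschitz and $|H|\le2R$. Since $R,\varepsilon\to0$, both problems then belong to the required class.

The support of $\varphi_m$ is a cube of side $16R=2^{14}\mu\varepsilon$. Lemma 3 therefore gives

$$\sum_{k<K}\varphi_m(y_k^\circ)^2\le N. \tag{13}$$

*Step 6: no fast rule finds $H$.* Consider a fictitious run in which the method receives $\Psi(y_k^\circ)$ and $\mu_F(x_k-H(y_k^\circ))+\xi_k$. In this run each $x_k$ is a function of the internal randomness and the variables
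$$O_l=H(y_l^\circ)-\xi_l/\mu_F,\qquad l<K.$$

Fix $k<K$ and choose $m$ with $\varphi_m(y_k^\circ)\ge1/16$. Condition on the internal randomness, all the $O_l$, and all $v_{m'}$ with $m'\ne m$. Then $x_k$ is fixed. By (10) and (13), $v_m$ is an isotropic Gaussian with precision
$$d\Big(R^{-2}+\mu_F^2\sum_{l<K}\varphi_m(y_l^\circ)^2\Big)\le\frac{2d}{R^2}.$$
So $H(y_k^\circ)$ is an isotropic Gaussian whose coordinates have variance at least $R^2/(512d)=2(32\mu\varepsilon)^2/d$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence
$$\mathbb P\big(|x_k-H(y_k^\circ)|<32\mu\varepsilon\big)\le\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}.$$
Similarly, $\mathbb P(|v_m|>2R)=\mathbb P(\chi_d^2>4d)\le e^{-d/16}$.

By the choice of $d$, with probability at least $1/2$ none of these at most $17K$ events occurs. We can therefore fix values $|v_m|\le2R$ for which, with probability at least $1/2$, the premise of (12) holds at $x=x_k$ for all $k<K$.

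On that event, induction on $k$ shows that the true runs on both problems coincide with the fictitious run. Any estimator $\hat y$ then takes the same value on both, while
$$|\hat y-y_+^\star|^2+|\hat y-y_-^\star|^2\ge2\varepsilon^2 .$$
For one of the two signs, (10) gives
$$\mathbb E|\hat y-y^\star|^2\ge\frac{\varepsilon^2}2\ge\frac{c\,\theta_2\min\{\omega,1/\mu\}}{\mu_F^2\mu^3K}.$$
Substituting the three choices of $\theta_2$ and $\omega$ proves the theorem. ∎

### 3.3 Matching Convergence Rates

**Theorem 2.** *Let $0\le\eta\le1/200$ and run the extrapolated method (5) with*
$$\beta=\frac{12}\mu,\qquad\gamma=\frac{600\beta}{\sqrt{\mu(\mu+\eta)}},\qquad\alpha=\frac\gamma{\mu_F},\qquad\lambda=\frac{200\alpha}{\mu_F}.$$
*Then*
$$\limsup_{k\to\infty}\ k\sup_{\mathcal P}\mathbb E\big[|x_k-x^\star|^2+|y_k-y^\star|^2\big]\le\frac{C}{\mu_F^2\,\mu^{7/2}\sqrt{\mu+\eta}} .$$
*Thus $\eta=1/200$ matches Theorem 1(a), and Doan's method, which is the case $\eta=0$, matches Theorem 1(c).*

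*Proof.* Translate so that $y^\star=0$, and drop the index $k$. Split $g=\tilde g+\nu$, where $D\nu=\gamma(\psi-\nu)$ and $\nu_0=0$. Define
$$\tilde y=z-\eta\tilde g,\qquad \tilde x=x-\tfrac\alpha\lambda f,\qquad \hat x=\tilde x-H(\tilde y).$$
Write $\Phi$ for $\Phi(\tilde y)$, and put $\Delta=\tilde g-\Phi$ and $e=G(x,y)-\Phi$. Then
$$D\tilde x=-\alpha(F(x,y)+\xi),\qquad D\tilde g=\gamma(e-\Delta),\qquad Dz=-\beta(\Phi+\Delta+\nu).$$
In particular, $\tilde y_{k+1}$ does not depend on $\xi_k$ or $\psi_k$.

Put
$$X=|\hat x|,\quad E=|\Delta|,\quad P=\frac{|f|}{200},\quad Q=\frac{|\nu|}{\mu_F},\quad B^2=X^2+E^2+P^2+Q^2,\quad S=\frac{\beta|\Phi|}\gamma .$$
We have $|x-\tilde x|+|y-\tilde y|\le\mu_F(P+Q)$. So both $|e|$ and $|F(x,y)|$ are at most $X+P+Q$. Since $\beta/\gamma\le1/200$ and $\eta\le1/200$,
$$v:=|D\tilde y|/\gamma\le S+B/50 .$$

For $w\in\{z,\hat x,\Delta,f,\nu\}$, the increment $Dw$ is a drift determined by the past plus a constant multiple of $\xi$ or $\psi$. Let $[w]$ be the inner product of $w$ with its drift. Assumptions 1 and 2 give

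$$\begin{aligned}
[\hat x]/\gamma&\le-X^2+X(P+Q)+Xv\le-\tfrac12X^2+P^2+Q^2+Xv,\\
[\Delta]/\gamma&\le-E^2+E(X+P+Q)+2Ev\le-\tfrac14E^2+X^2+P^2+Q^2+2Ev,\\
[f]/(200^2\lambda)&\le-P^2+P(X+P+Q)/200\le-P^2+B^2/100,\\
[\nu]/(\mu_F^2\gamma)&=-Q^2 .
\end{aligned}$$

The sum of these four lines with weights $4,1,6,6$ is at most

$$-\tfrac14B^2+\tfrac6{100}B^2+5B\big(S+\tfrac B{50}\big)\le-\tfrac1{20}B^2+160S^2. \tag{14}$$

For the slow variable, use $z=\tilde y+\eta(\Phi+\Delta)$, $|\Phi|\le2|\tilde y|$ and $|z|^2\le3(|\tilde y|^2+\eta^2|\Phi|^2+\eta^2E^2)$. These give
$$\langle z,\Phi\rangle\ge\mu|\tilde y|^2+\tfrac\eta2|\Phi|^2-\tfrac\eta2E^2\ge\tfrac\mu6|z|^2+\tfrac{\mu+\eta}8|\Phi|^2-E^2 .$$
Since $|z|(E+Q)\le\mu|z|^2/12+6B^2/\mu$, we obtain

$$[z]\le-|z|^2-\tfrac{\beta(\mu+\eta)}8|\Phi|^2+\tfrac{7\beta}\mu B^2. \tag{15}$$

Let $\sigma=160\beta/(\mu\gamma)\ge1/4$ and consider the Lyapunov function
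$$V=|z|^2+\sigma\big(4X^2+E^2+6\tfrac\gamma\lambda P^2+6Q^2\big).$$
Add $\sigma\gamma$ times (14) to (15). The choice of $\gamma$ makes the coefficient of $|\Phi|^2$ negative. The sum is therefore at most $-|z|^2-\beta B^2/\mu$, which is at most $-V$ because $\gamma\ge960$.

All squared drifts are at most $C'V$. The noise contributes at most $11\sigma\gamma^2\mu_F^{-2}\tau_k^2$. Hence
$$\mathbb EV_{k+1}\le(1-2\tau_k+C'\tau_k^2)\,\mathbb EV_k+11\sigma\gamma^2\mu_F^{-2}\tau_k^2 .$$
Since $V_0\le C'$, Chung's lemma gives $\limsup k\sup_{\mathcal P}\mathbb EV_k\le C\beta\gamma/(\mu\mu_F^2)$, which has the stated order.

Finally, $|\tilde y|\le2(|z|+E)$, $|y|\le|\tilde y|+Q$ and $|x-x^\star|\le X+\mu_FP+|\tilde y|$. As $\mu_F^2=200\gamma/\lambda$, the squared error is at most $CV$. ∎

**Theorem 3.** *Run the anchored method (6) with the parameters (7) and $\alpha=\Lambda J/(\mu\mu_F)$, for a suitable absolute constant $\Lambda$. Then*
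$$\mathcal C(\mathcal P_{\rm sm})\le\frac{C\log(4/\mu)}{\mu_F^2\mu^3},$$
*which matches Theorem 1(b).*

*Proof.* Translate so that $y^\star=0$. Let $\Lambda\ge16$ and put $a=\alpha\mu_F\ge\max\{16,\beta\}$. Until $\Lambda$ is fixed, the constants $C$ do not depend on it.

*Step 1: removing the slow noise.* Define $D\nu=-\beta(\nu+\psi)$ and $D\nu^j=2^j(\nu-\nu^j)$, all started at zero. Chung's lemma gives $\limsup k\mathbb E|\nu_k|^2\le\beta$. Convexity and the same lemma give $\limsup k\mathbb E|\nu^j_k|^2\le2\beta$.

Put $\tilde y=y-\nu$, $r^j=\tilde y-(\bar y^j-\nu^j)$ and $\hat x=x-H(\tilde y)$. Then
$$D\tilde y=-\beta\Big(\Phi(\tilde y)+\sum_j\rho_jr^j+e\Big),\qquad Dr^j=D\tilde y-2^jr^j,$$
where $e=G(x,y)-\Phi(\tilde y)-\nu+\sum_j\rho_j(\nu-\nu^j)$. For large $k$,
$$\mathbb E|e_k|^2\le2\mathbb E|\hat x_k|^2+C\beta\tau_k .$$

*Step 2: the tracking error.* The inner product of $\hat x$ with its drift is at most
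$$-a|\hat x|^2+|\hat x|\big(\alpha|\nu|+|D\tilde y|\big)\le-\frac a2|\hat x|^2+\frac{a|\nu|^2}{\mu_F^2}+\frac{|D\tilde y|^2}a .$$
The squared drift is at most $C'(|\hat x|^2+|\nu|^2+|D\tilde y|^2)$. So for large $k$,

$$\mathbb E|\hat x_{k+1}|^2\le\big(1-\tfrac a2\tau_k\big)\mathbb E|\hat x_k|^2+\tfrac3a\tau_k\,\mathbb E|D\tilde y_k|^2+C\alpha^2\tau_k^2. \tag{16}$$

Choose times with $t_{k+1}-t_k=\tau_k$ and $t_k-\log k\to0$. Regard sequences as step functions on the intervals $[t_k,t_{k+1})$, equal to zero before $t_0$. Let $Y$ be the piecewise linear function with $Y(t_k)=\tilde y_k$ that vanishes up to time $t_0-1$.

Multiply (16) by $e^{2t_{k+1}}$ and sum, using $e^{2\tau_k}(1-a\tau_k/2)\le1-a\tau_k/4$ for large $k$. With $T=t_K$, this and Step 1 give

$$\mathbb E\|e\|_T^2\le Ca^{-2}\,\mathbb E\|Y'\|_T^2+Ca\mu_F^{-2}K+\mathcal O(1). \tag{17}$$

*Step 3: passing to continuous time.* Define $Y^j$ and $\tilde e$ from $Y$ by (8). Fix a large index $k_1$. Let $\Theta$ denote quantities that depend only on the first $k_1$ steps, do not depend on $T$, and have second moments bounded uniformly over $\mathcal P_{\rm sm}$.

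Let $R^j$ be the linear interpolation of $r^j$. After time $t_{k_1}$,
$$(R^j)'=-2^jR^j+Y'+2^j(R^j-r^j),\qquad |R^j-r^j|\le C'\tau_{k_1}\big(|Y'|+|R^j|\big),$$
with $C'$ independent of $k_1$. The function $Y-Y^j$ solves the same differential equation without its last term.

For an equation $f'=-2^jf+g$, Young's convolution inequality bounds the weighted norm of $f$ by that of $g$, plus a term from the initial value. Applied to $R^j$, this gives $\|R^j\|_T\le2\|Y'\|_T+\Theta$ for large $k_1$. Applied to $R^j-(Y-Y^j)$, it then gives
$$\|r^j-(Y-Y^j)\|_T\le C'\tau_{k_1}\|Y'\|_T+\Theta .$$
Also $|\Phi(Y)-\Phi(\tilde y_k)|\le2\tau_k|Y'|$ on $[t_k,t_{k+1})$. Therefore
$$\|\tilde e-e\|_T\le C'\tau_{k_1}\|Y'\|_T+\Theta .$$

For $k_1$ large enough, Lemma 4 absorbs the term in $\|Y'\|_T$ and yields

$$\|Y'\|_T\le\frac{CJ}\mu\|e\|_T+\Theta,\qquad e^T|\tilde y_K|\le \frac C\mu\|e\|_T+\Theta. \tag{18}$$

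*Step 4: conclusion.* Insert the first bound of (18) into (17). The coefficient of $\mathbb E\|e\|_T^2$ on the right is $C/\Lambda^2$. Fix $\Lambda$ so that it is at most $1/2$. Then $\mathbb E\|e\|_T^2\le Ca\mu_F^{-2}K+\mathcal O(1)$.

The second bound of (18) and $e^T/K\to1$ give $K\mathbb E|\tilde y_K|^2\le Ca/(\mu^2\mu_F^2)+o(1)$. Adding back $\nu_K$ completes the proof. ∎

**Remark 1.** These theorems answer the question in [1, Remark 1] for the worst-case constant. Suppose that (2) is tuned to converge at rate $1/k$. Reporting a Ruppert–Polyak average of its iterates leaves the exponent of $1/\mu$ at $4$ or more. Feeding iterate averages back into the update does help on $\mathcal P_{\rm sm}$. Under the one-point condition of [1], no combination of the form (3) has exponent below $7/2$.

The restriction to (3) cannot be removed from Theorem 1.

**Proposition 1.** *There is a nested-loop method with $\mathcal C(\mathcal P)\le C\mu_F^{-2}\mu^{-3}$.*

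The method is the standard extragradient iteration with inexact evaluations, analyzed in the appendix. We do not claim that it is optimal among all algorithms, a class that also includes multilevel debiasing [20].

## 4 Concluding Remarks

For fixed Lipschitz constants and noise levels, the exponent $6$ of $1/\mu$ in Doan's bound falls to $4$ with better tuning and to $7/2$ with one extrapolation step. No averaging method of the form (3) goes further, whatever it does on the fast time scale. Full strong monotonicity of the reduced operator brings the best such method within a logarithm of the nested-loop bound in Proposition 1.

Our results concern the asymptotic, dimension-free constant. They leave open the best constant in a fixed dimension, the length of the transient phase, and the best constant on $\mathcal P_{\rm sm}$ when the number of stored averages is bounded.

## 5 Appendix

### 5.1 Proof of Lemma 1

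Call a nonreal number $a$ *regular* if the roots $r_1,\dots,r_n$ of $q+ap$ have distinct, nonzero real parts. These roots are nonreal, because $p$ and $q$ are real and coprime.

Regular numbers are dense. Indeed, away from finitely many $a$, the roots are simple and are locally nonconstant holomorphic functions of $a$. Thus $\operatorname{Re}r_i$ cannot vanish on an open set. If $\operatorname{Re}r_i=\operatorname{Re}r_j$ on an open set with $i\neq j$, then $r_i-r_j$ is a nonzero constant. The nonconstant rational function $Z$ would then be periodic, which is impossible.

For regular $a\in\mathcal A$, consider the noise-free problem $F=\mu_Fx$, $G=a(y-1)$ on $\mathbb C$. It lies in $\mathcal P_{\rm aff}$, so its slow iterate satisfies $|1-\zeta_k|=\mathcal O(k^{-1/2})$.

Put $\mathbf A_a=\mathbf A-a\mathbf b\mathbf c^T$. By induction, $u_k=aQ_k(\mathbf A_a)\mathbf b$, where $Q_k(s)=(P_k(s)-1)/s$. Also $\mathbf c^T(sI-\mathbf A_a)^{-1}\mathbf b=p/(q+ap)$. The function $p/(s(q+ap))$ is $\mathcal O(s^{-2})$ and integrates to zero over a large circle. Cauchy's formula on that circle therefore gives

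$$1-\zeta_k=\frac1{2\pi i}\oint\frac{P_k(s)\,q(s)}{s\,(q(s)+ap(s))}\,ds=\frac{q(0)}{q(0)+ap(0)}+\sum_{i=1}^nc_iP_k(r_i).$$

Every $c_i$ is nonzero by coprimality. The terms have distinct orders of growth in $k$. So the bound $\mathcal O(k^{-1/2})$ forces $q(0)=0$ and $\operatorname{Re}r_i\le-1/2$ for all $i$.

The image of $\{\operatorname{Re}s>-1/2\}$ under $-Z$ is open and contains no regular point of $\mathcal A$. Regular points are dense in $\mathcal A$, so the image is disjoint from $\mathcal A$.

Finally, choose a regular $a_0$ with $\operatorname{Re}a_0\ge2\mu$ and $|a_0|\le3\mu$, and let $r_1$ be its rightmost root. The displayed expansion gives
$$1-\zeta_{k+1}=\big(1+\tau_k(r_1+o(1))\big)(1-\zeta_k),$$
with $\zeta_k\ne1$ for large $k$. Since $\operatorname{Re}r_1<0$, the last claim follows. ∎

### 5.2 Proof of Lemma 2

By Lemma 1, on $\{\operatorname{Re}s>-1/2\}$ the function $Z$ omits the segment $\{-\mu+it:|t|\le1/16\}$. The Green function of the complement of this segment is $g(z)=\log|w|$, where $z=-\mu+\frac i{32}(w+1/w)$ and $|w|>1$. It satisfies
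$$|z+\mu|\le\tfrac1{16}\cosh g(z),\qquad|\operatorname{Re}z+\mu|\le\tfrac1{16}\sinh g(z),\qquad g(0)=\operatorname{arsinh}(16\mu).$$

The function $U=g\circ Z$ is positive on the half-plane, and harmonic apart from logarithmic poles. It is therefore superharmonic, and $U(0)\le16\mu$. For $\mu\le1/48$,

$$U(s)\le1\quad\Longrightarrow\quad|Z(s)|\le1/8\ \text{ and }\ \operatorname{Re}Z(s)\le U(s)/8-\mu. \tag{19}$$

The mean of $U$ on the circle $|s|=1/4$ is at most $16\mu$. One third of this circle has $\operatorname{Re}s\ge1/8$, so that arc contains a point $s_1$ with $U(s_1)\le48\mu$. By (19), $s_1$ has the required properties.

A positive superharmonic function dominates its Poisson integral. Apply this at $s_1$ in the half-plane $\operatorname{Re}s>1/16$. The Poisson kernel is at least $c/\omega^2$ for $\omega\ge1$, so

$$\int_1^\infty\frac{U(1/16+i\omega)}{\omega^2}\,d\omega\le C\mu. \tag{20}$$

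(a) If $U(1/16+i\omega)>1$ for all $\omega\ge c/\mu$, the integral is at least $\mu/c$. For small $c$ this contradicts (20). Now apply (19).

(b) Let $\ell=\log(1/\mu)$. For small $\mu$, the integral of $d\omega/\omega$ over $[\ell,\mu^{-1/2}]$ is at least $\ell/4$. By (20), some $\omega$ in this interval has $U(1/16+i\omega)\le C\mu\omega/\ell\le1$. Apply (19).

(c) For a cascade, $Z(s)=(s/\beta)\prod_i(1+s/\gamma_i)$. In the first quadrant, $|Z(\sigma+it)|$ is strictly increasing and unbounded in each of $\sigma$ and $t$. Increase the frequency from (a) until $|Z(s_2)|=1/8$.

For $0\le t\le\omega$ there is then a unique $\sigma(t)\ge1/16$ with $|Z(\sigma(t)+it)|=1/8$, and it depends continuously on $t$. Along this curve, the phase $\arg s+\sum_i\arg(1+s/\gamma_i)$ starts at zero. It never equals $\pi$, because $Z\ne-1/8$ by Lemma 1. At $s_2$ it therefore lies in $[\arg s_2,\pi)$. Hence
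$$\operatorname{Re}Z(s_2)\le\tfrac18\cos(\arg s_2)\le\frac1{128\,\omega}\le C\mu .\qquad∎$$

### 5.3 Proof of Lemma 3

(i) By Lemma 1, for large $k_0$ each of the values $\zeta_{k_0},\dots,\zeta_{k_0+n-1}$ is at a positive distance from the set of all other terms of the sequence.

Fix $j$, and note that $p(s_j)\ne0$ because $Z(s_j)$ is finite. Put $z_k=P_k(s_j)/p(s_j)$ for $k\ge k_0+n$, and $z_k=0$ otherwise. The sequence $u=\operatorname{adj}(DI-\mathbf A)\mathbf b\,z$ satisfies
$$u_0=0,\qquad Du=\mathbf Au+\mathbf b\,q(D)z .$$
It therefore solves (3) with input $-q(D)z$ and output $W_j=p(D)z$.

For $k<k_0$, the input and output both vanish. For $k\ge k_0+n$, the output is $P_k(s_j)$ and the input is $a_jP_k(s_j)$. Thus the input differs from $a_jW_{j,k}$ only for $k_0\le k<k_0+n$. Take $S_j$ to be a sum of $n$ narrow Lipschitz bumps that equals this difference at the corresponding points $\zeta_k$ and vanishes at all other terms of the sequence.

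(ii) Since $|P_k(s_j)|$ increases to infinity, $|w_{j,k}|\le\theta_j$ for $k\le K$ once $K$ is large.

There are at most $\mu^2K+1$ indices below $\mu^2K$, which is within the stated bound. For large $K$, uniformly over $\mu^2K\le k\le K$,
$$|w_{j,k}|\ge\tfrac12\theta_j(k/K)^{\operatorname{Re}s_j},\qquad|w_{1,k+1}|\ge(1+\tau_k/8)|w_{1,k}|,\qquad\arg\frac{w_{2,k+1}}{w_{2,k}}=(1+o(1))\frac\omega k .$$

Let $l\ge\mu^2K$ be the first index in this range at which the path is in the cube. The cube has diameter $2^{15}\mu$. Put $b_j=2^{15}\mu/|w_{j,l}|$. Then
$$b_1\le C\mu(K/l)^{1/4}\le C\mu^{1/2},\qquad b_2\le\frac{C\mu}{\theta_2}(K/l)^{1/16}\le C\mu^{1/8},$$
so both numbers are small.

At any later visit $k$ we have $|w_{1,k}|\le(1+b_1)|w_{1,l}|$. This forces $k\le(1+Cb_1)l\le2l$. At such a visit, the argument of $w_{2,k}$ is also within $2b_2$ of that of $w_{2,l}$, modulo $2\pi$.

Over this range of $k$, the argument advances by between $\omega/(4l)$ and $2\omega/l$ per step. It passes through the permitted arc at most $C(1+b_1\omega)$ times, and each passage lasts at most $C(1+b_2l/\omega)$ steps. For large $K$, the number of visits is therefore at most
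$$C(1+\mu\omega)\Big(\frac Kl\Big)^{1/4}\cdot\frac{\mu l}{\theta_2\omega}\Big(\frac Kl\Big)^{1/16}\le\frac{CK\mu(\mu+1/\omega)}{\theta_2}.\qquad∎$$

### 5.4 Proof of Lemma 4

Let $V=\frac\mu8|Y|^2+\frac\mu{16J}\sum_j|Y^j|^2$. By (7) and (8),
$$V'=-\langle Y,\Phi(Y)+\tilde e\rangle-\sum_j\rho_j|Y-Y^j|^2,\qquad 2V\le\frac\mu2|Y|^2+\sum_j\rho_j|Y-Y^j|^2 .$$
Hence $V'+2V\le-\frac\mu4|Y|^2+|\tilde e|^2/\mu$. Integrating gives

$$e^{2T}V(T)+\tfrac\mu4\|Y\|_T^2\le\|\tilde e\|_T^2/\mu, \tag{21}$$

which proves the first claim.

For the second, replace $\tilde e$ by zero after time $T$ and continue the solution of (8). Write $\|\cdot\|$ for the weighted norm on the whole line. By (21) and (8), the functions $Y$, $Y^j$ and $Y'$ have finite norm.

Let a hat denote the Laplace transform on the line $s=-1+i\omega$. Integrals below are against $d\omega/2\pi$, so that $\|f\|^2=\int|\hat f|^2$. Equation (8) becomes
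$$Z\hat Y=-\widehat{\Phi(Y)}-\hat{\tilde e},\qquad Z(s)=\frac s\beta+\sum_j\frac{\rho_js}{s+2^j}.$$

On this line, $\operatorname{Re}\frac s{s+2^j}\ge\frac{\omega^2}{4^j+\omega^2}-\frac2{2^j}$, and $\operatorname{Im}\frac s{s+2^j}$ has the sign of $\omega$. With $m(s)=\min\{|s|,2^J\}$, it follows that

$$\mu+\operatorname{Re}Z\ge\frac\mu2+\sum_j\frac{\rho_j\omega^2}{4^j+\omega^2}\ge\frac{c\mu}J\,m(s),\qquad|Z|\ge\frac{|\omega|}\beta. \tag{22}$$

For the second inequality when $|\omega|\ge2$, keep the largest $j\le J$ with $2^j\le|\omega|$. When $|\omega|<2$, the term $\mu/2$ suffices.

For a lag $\sigma\in(0,1)$, subtract from (8) its translate by $\sigma$, and put $k_\sigma(s)=|1-e^{-s\sigma}|^2$. Apply strong monotonicity and Lipschitz continuity to the pairs $Y(t),Y(t-\sigma)$. By Plancherel's theorem, they give respectively

$$\int(\mu+\operatorname{Re}Z)\,k_\sigma|\hat Y|^2\le\int k_\sigma|\hat Y||\hat{\tilde e}|,\qquad \int|Z|^2k_\sigma|\hat Y|^2\le8\int k_\sigma|\hat Y|^2+C\|\tilde e\|^2. \tag{23}$$

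We have $k_\sigma\le C\min\{|s|\sigma,1\}^2$, and $k_\sigma\ge|s|^2\sigma^2/4$ when $|s|\sigma\le1/2$. So $\int_0^1k_\sigma\,d\sigma/\sigma^2$ lies between $c|s|$ and $C|s|$. Integrating the first inequality of (23) against $d\sigma/\sigma^2$ and using (22) gives

$$I:=\int m^2|\hat Y|^2\le\int m\,|s|\,|\hat Y|^2\le\frac{CJ}\mu\,\|Y'\|\,\|\tilde e\| .$$

Next, average the second inequality of (23) over $\sigma\in(0,2^{-J})$. The average of $k_\sigma$ is at most $C4^{-J}m^2$. It is at least $c$ when $|s|\ge2^J$, because $k_\sigma\ge\sin^2(\omega\sigma)$ and $|\omega|\ge|s|/2$ there. Since $\beta\le2^J$, (22) gives
$$\int_{|s|\ge2^J}|s|^2|\hat Y|^2\le CI+C\beta^2\|\tilde e\|^2 .$$

The integral of $|s|^2|\hat Y|^2$ over $|s|<2^J$ is at most $I$. Hence
$$\|Y'\|^2\le\frac{CJ}\mu\|Y'\|\,\|\tilde e\|+\frac C{\mu^2}\|\tilde e\|^2,$$
and the second claim follows. ∎

### 5.5 Proof of Proposition 1

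Translate so that $y^\star=0$. To evaluate $\Phi(y)$, hold $y$ fixed and run $n$ steps of
$$x_{j+1}=x_j-\frac{F_j}{\mu_F(j+1)},\qquad x_0=0 .$$
Then average $n$ samples of $G$ at $(x_n,y)$. The errors $v_j=\mathbb E|x_j-H(y)|^2$ satisfy
$$v_{j+1}\le\Big(1-\frac2{j+1}+\frac{\mu_F^{-2}}{(j+1)^2}\Big)v_j+\frac{\mu_F^{-2}}{(j+1)^2}.$$
For large $n$ this gives $v_n\le2/(\mu_F^2n)+C'v_0/n^2$. Since $v_0\le(1+|y|)^2$, the evaluation error $e$ satisfies, conditionally on $y$,

$$\mathbb E|e|^2\le\frac4{\mu_F^2n}+\frac{C'|y|^2}{n^2}. \tag{24}$$

In round $t$, use two such evaluations with $n_t=\lceil(1+\mu/32)^t\rceil$ to compute
$$y=z-\tfrac14(\Phi(z)+e),\qquad z^+=z-\tfrac14(\Phi(y)+e').$$
We have the identity
$$|z^+|^2=|z|^2-\tfrac12\langle y,\Phi(y)+e'\rangle+|z^+-y|^2-|z-y|^2 .$$
Since $\Phi$ is $2$-Lipschitz, $|z^+-y|^2\le\frac12|z-y|^2+\frac14(|e|^2+|e'|^2)$. Assumption 2, Young's inequality and $|y|^2+|z|^2\le3(|y|^2+|z-y|^2)$ then give
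$$|z^+|^2\le|z|^2-\frac\mu{12}\big(|y|^2+|z|^2\big)+\frac{|e|^2+|e'|^2}{2\mu}.$$

By (24), for large $t$,
$$\mathbb E|z_{t+1}|^2\le\Big(1-\frac\mu{16}\Big)\mathbb E|z_t|^2+\frac4{\mu\mu_F^2n_t}.$$
Hence $\limsup n_t\sup_{\mathcal P}\mathbb E|z_t|^2\le C/(\mu^2\mu_F^2)$. The intermediate point obeys the same bound, because $|y|\le\frac32|z|+\frac14|e|$. At most $Cn_t/\mu$ samples are used by the end of round $t$, which proves the claim. ∎
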